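# Predictions Under Manipulation from Losslessly Recoded Data in Generic Discrete Networks with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that predict the effects of manipulations assume that the columns of the data are the variables of the causal system. Binarization and feature construction break this assumption. We study discrete Causal Bayesian Networks with a strictly positive observed distribution, any pattern of hidden confounding, and no selection bias. Some named variables, such as the target, are recorded as they are. All other observed variables are seen only through one unknown one-to-one code. We prove that, for almost all parameter values, the recoding costs nothing in identifiability: every prediction about the columns under manipulation that is identifiable from the partial ancestral graph of the true variables is determined by the recoded observational distribution. Here the coded variables are taken in prime-valued form, and rival networks must satisfy a faithfulness condition for features, which we show holds almost everywhere. We also give a Y-structure test that is sound, for almost all parameter values, on arbitrary and possibly lossy features. The resulting estimator is consistent, but it uses exhaustive search.

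**Keywords:** Causal Bayesian Networks, Manipulations, Hidden Variables, Binarization

## 1. Introduction

Brown and Tsamardinos (2008) set out to predict a target under manipulations from observational data while allowing for hidden variables. One of their data sets had been binarized. They explained how the indicator columns conceal Y-structures and mislead structure learning, and they left the problem for future research. Their own pipeline raises the same issue, since it passes products of variables to its causal steps. Both cases lead to one question: *can the effects of manipulations be predicted when there are hidden confounders and we do not know what the observed variables are?*

Earlier work covers parts of this question. When the variables are given, Jaber et al. (2019, 2022) determine exactly which predictions are identifiable from a partial ancestral graph (PAG). Kivva et al. (2021) and Zhang et al. (2026) recover discrete causal variables from one observational distribution, but they need structural conditions on how several measurements depend on those variables. Garg et al. (2026) use several domains. Painsky et al. (2016) search over arbitrary recodings for independent components. Garrabrant (2021) and Garrabrant et al. (2024) characterize independence between arbitrary functions of the variables of a given model.

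We show that, for generic discrete networks, the predictions identified by Jaber et al. survive an arbitrary lossless recoding. No structure in the code, no second domain and no causal sufficiency is needed.

### 1.1 Theory for Making Predictions from Recoded Data

A Causal Bayesian Network (CBN) consists of a directed acyclic graph over variables $\mathcal V=\mathcal O\cup\mathcal H$ and a conditional probability table for each variable. The variables in $\mathcal O$ are observed and those in $\mathcal H$ are hidden. Each has finitely many values, and at least two. We write $\Omega_S$ for the joint values of a set $S$, and $\Omega=\Omega_{\mathcal O}$. We assume that there is no selection bias and that $P(\omega)>0$ for all $\omega\in\Omega$.

Let $\mathcal I$ be the set of triples $(A,B\mid Z)$ of disjoint subsets of $\mathcal O$, with $A$ and $B$ nonempty, such that $Z$ d-separates $A$ from $B$. The PAG is a function of $\mathcal I$ (Zhang, 2008).

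#### 1.1.1 Recoded data

Split $\mathcal O$ into *named* variables $L$ and *unnamed* variables $U$. The *columns* of the data are the named variables and one code column $R=\varphi(U)$, where $\varphi$ is an unknown injective map. For example, $R$ may be an unlabelled vector of indicators, a vector of products that determines $U$, or an arbitrary serial number. Manipulating $R$ means setting $U$ to the values that have a given code.

No data can distinguish a four-valued variable from two suitably connected bits. We therefore take every unnamed variable to have a **prime** number of values. Any CBN can be put in this form. Write each unnamed variable as a tuple of prime-valued components, join the components by a complete acyclic graph, and give each of them the parents and children of the original. This changes neither the distribution of the columns nor the effects of manipulating them. Throughout, the PAG is that of this form.

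An *explanation* of the data is a CBN with the given named variables, together with an injective code, that produces the distribution of the columns. Two explanations may differ in their unnamed variables, hidden variables, graphs and codes.

Ordinary faithfulness does not protect against a wrong choice of variables. Consider the binary network

$$A\to V_1\leftarrow B,\qquad A\to V_2\leftarrow B,\qquad V_1\to T\to X\to V_2,\qquad V_1\to X,$$

and store $(V_1,V_2)$ as one variable $W$. The only separations that remain are $A\perp B$, $\{A,B\}\perp T\mid\{X,W\}$, and their consequences. The resulting PAG shows $X$ and $W$ as unconfounded parents of $T$, so it endorses the predictor $P(T\mid X,W)$ when $X$ is manipulated. Yet $X$ is an effect of $T$, and the correct predictor is $P(T\mid V_1)$. The error is detectable only because $A$ and $T$ are independent given a *function* of $W$.

#### 1.1.2 Independence among features

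A *grid* is an array $(E_{ab})$ of disjoint nonempty subsets of $\Omega$, with at least two rows and two columns. The order of the rows and of the columns is ignored. A grid is *independent* if the matrix $(P(E_{ab}))$ has rank one. This says that two features, the row index and the column index, are independent given the event $\bigcup E_{ab}$.

One grid is *below* another if it is obtained from it by deleting and merging rows and columns. The *standard grid* of $(A,B\mid Z)$ at $z$ has the cells $\{A=a,B=b,Z=z\}$. It is independent whenever the triple is in $\mathcal I$.

A CBN is **feature-faithful** if every independent grid is below a standard grid of a triple in $\mathcal I$. As with ordinary faithfulness, the graph must account for every independence in the data.

#### 1.1.3 Predictions under manipulation

Our main result is the following. Parts (a) and (b) are proved in Section 2, and part (c) in the Appendix.

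**Theorem 1** *Under the assumptions and conventions above:*

*(a) For every graph and all value sets, the tables that fail to give a feature-faithful CBN have Lebesgue measure zero.*

*(b) Any two feature-faithful explanations of the same data have the same PAG, up to renaming of the unnamed variables.*

*(c) Let $M,Y,Z$ be disjoint sets of columns. If $P(Y\mid Z,do(M))$ is identifiable from the PAG of one such explanation, then it is identifiable from the PAG of the other, and both explanations give it the same value.*

Take $Y=\{T\}$ and let $Z$ contain all remaining unmanipulated columns. Then $M=\emptyset$ gives ordinary prediction, and $M\subseteq L$ gives the optimal predictor under known manipulations. Taking $M$ to be all columns other than $T$ gives the predictor based on direct causes, which Brown and Tsamardinos propose for unknown manipulations.

Part (c) needs more than part (b). The unnamed variables of two explanations can be different functions of the code, and the correspondence between them can change from record to record. The same identification formula is then applied to different variables. With confounders, that formula may also contain nested sums over them.

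## 2. General Steps of the Strategy

We first describe all independences among features (Section 2.1). The maximal ones determine the PAG (Section 2.2) and limit how two explanations can differ (Section 2.3). Section 2.4 treats lossy features, and Section 2.5 builds the predictor.

### 2.1 Finding the Independences Among Features

There are finitely many grids, and each $2\times2$ minor of $(P(E_{ab}))$ is a polynomial in the table entries. Call a CBN *generic* if its entries are positive and every such minor that vanishes at its tables vanishes identically. Almost all tables are generic.

**Proposition 2** *Let $(E_{ab})$ be an independent grid of a generic CBN. There are disjoint sets $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$ whose union is closed under taking parents, a subset $Z$ of this union, and a value $z$, such that the following hold for $A=\mathcal V_1\setminus Z$ and $B=\mathcal V_2\setminus Z$.*

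1. *For all tables $\theta$ we have $P_\theta(E_{ab})=f_ag_b$, where $f_a$ depends only on the tables of $\mathcal V_1$ and $g_b$ only on those of $\mathcal V_2$.*
2. *$Z$ d-separates $A$ from $B$.*
3. *$E_{ab}=\{Z=z,\ A\in\alpha_a,\ B\in\beta_b\}$ for disjoint sets $\alpha_a\subseteq\Omega_A$ and disjoint sets $\beta_b\subseteq\Omega_B$.*

Step 1 of the proof uses the polynomial factorization idea of Garrabrant (2021) and the representation of a network in Garrabrant et al. (2024).

**Proof**

*Step 1: factorization.* A *slot* is a pair $(v,s)$ of a variable and a configuration of its parents. A table assigns a distribution to each of its slots, and we eliminate one entry per slot to obtain free coordinates. Let $u$ assign a single value to every slot, and let $F(u)$ be the configuration of $\mathcal V$ that these deterministic tables produce. The map $F$ is onto, and

$$p_{ab}(\theta):=P_\theta(E_{ab})=\sum_u \mathbf 1[F(u)\in E_{ab}]\prod_k\theta_k(u_k),$$

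where $k$ runs over the slots. Each $p_{ab}$ is nonzero and has degree at most one in the coordinates of each slot.

By genericity, the polynomial matrix $(p_{ab})$ has rank one. Dividing each row by its greatest common divisor leaves rows that agree up to constants. Hence $p_{ab}=f_ag_b$ for polynomials $f_a,g_b$. Call a slot *left* if it occurs in some $f_a$, and *right* if it occurs in some $g_b$. Degrees add, so no slot is both.

The *label* of $u$ is the cell that contains $F(u)$, or "none". By the displayed formula, a slot is left or right exactly when changing it alone can change a label.

Write $u=(x,y)$, with the left slots in $x$, the right slots in $y$, and the other slots placed arbitrarily. Evaluating at deterministic tables gives

$$F^{-1}(E_{ab})=X_a\times Y_b,\qquad X_a=\{x:f_a(x)\ne0\},\quad Y_b=\{y:g_b(y)\neq0\}.$$

The $X_a$ are nonempty and disjoint, as are the $Y_b$. Put $X=\bigcup X_a$ and $Y=\bigcup Y_b$.

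*Step 2: each variable has one side.* Let $(v,s)$ be a left slot. There are $a$ and $x^*\in X_a$ such that changing this slot takes $x^*$ out of $X_a$. For every $y\in Y$ the change alters $F(x^*,y)$, so the slot must be in use. That is,

$$\text{the parents of } v \text{ equal } s \text{ in } F(x^*,y)\quad\text{for all } y\in Y. \tag{1}$$

A right slot has a similar witness $y^*$. If $v$ had both a left slot and a right slot, its parents would take two different configurations in $F(x^*,y^*)$.

Let $\mathcal V_1$ and $\mathcal V_2$ be the sets of variables with a left slot and with a right slot, respectively. They are disjoint, and statement 1 holds. From now on, place all slots of $\mathcal V_1$ in $x$ and all slots of $\mathcal V_2$ in $y$.

*Step 3: the other variables can be removed.* Let $w\to v$ with $v\in\mathcal V_1\cup\mathcal V_2$. Choose $u,\tilde u$ that have different labels and differ only in one slot $(v,s)$. In both, set all slots of $w$ to one value other than $s_w$. The slot $(v,s)$ is now unused, so the two labels coincide. One of them has therefore changed, and $w\in\mathcal V_1\cup\mathcal V_2$.

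Two configurations that agree on $\mathcal V_1\cup\mathcal V_2$ are produced by constant tables that agree on all left and right slots. They thus have the same label. So we may restrict the network to $\mathcal V_1\cup\mathcal V_2$.

*Step 4: the separator.* Let $Z$ consist of the variables in either set that have a child in the other. We show, in topological order, that each $w\in Z$ is constant on $F(X\times Y)$.

By symmetry, suppose that $w\in\mathcal V_2$ has a child $v\in\mathcal V_1$. For each member of $\mathcal V_2$ up to and including $w$, every parent is in $\mathcal V_2$ or is an earlier member of $Z$. Those earlier members are constant. Hence, on $X\times Y$, the value of $w$ depends only on $y$. Applying (1) to a left slot $(v,s)$ shows that this value is $s_w$ for all $y\in Y$.

Thus $Z$ has a constant value $z$ on $X\times Y$. There, the values of $\mathcal V_1$ depend only on $x$ and those of $\mathcal V_2$ only on $y$. Since $E_{ab}=F(X_a\times Y_b)$, statement 3 follows.

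Finally, each variable lies together with its parents inside $A\cup Z$ or inside $B\cup Z$. So $Z$ separates $A$ from $B$ in the moral graph of the ancestral set $\mathcal V_1\cup\mathcal V_2$. This is statement 2. ■

The cells $E_{ab}$ do not constrain hidden variables. Hence $Z\subseteq\mathcal O$, and $\alpha_a,\beta_b$ constrain only observed variables. The grid is therefore below a standard grid of $(A\cap\mathcal O,B\cap\mathcal O\mid Z)\in\mathcal I$. This proves Theorem 1(a).

### 2.2 Recovering the Equivalence Class

Write $(A,B\mid Z)\le(A^*,B^*\mid Z^*)$ if

$$A\subseteq A^*,\qquad B\subseteq B^*,\qquad Z^*\subseteq Z\subseteq A^*\cup B^*\cup Z^*.$$

By decomposition and weak union, $\mathcal I$ is closed downward in this order.

These inclusions hold exactly when a standard grid of the first triple is below a standard grid of the second. Sufficiency is immediate. For necessity, consider any grid below a standard grid of the second triple. The variables of $Z^*$ are constant across it, and variables outside that triple are unconstrained. Cells in one column have the same projection on $B^*$, and cells in one row have the same projection on $A^*$. These facts give the inclusions.

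Consequently, *in a feature-faithful CBN the maximal independent grids are exactly the standard grids of the maximal triples of $\mathcal I$.*

Call $A\cup Z$ and $B\cup Z$ the *sides* of $(A,B\mid Z)$. Let $\mathcal S$ consist of the sides of all maximal triples, the set $U$, and the singletons of the named variables. We say that $i$ *dominates* $j$, written $i\preceq j$, if every member of $\mathcal S$ that contains $j$ also contains $i$. Variables that dominate each other are *twins*. A named variable is comparable only with itself. The *cylinder* $[\omega]_S$ is the set of configurations that agree with $\omega$ on $S$.

Now fix two feature-faithful explanations of the same data, and mark the second with primes. Matching equal records gives a bijection $\sigma:\Omega\to\Omega'$ with $P'(\sigma\omega)=P(\omega)$.

**Proposition 3** *For every $\omega$ there is a bijection $\tau_\omega:\mathcal O\to\mathcal O'$ that fixes the named variables, preserves numbers of values, and maps $\mathcal I$ onto $\mathcal I'$ and $\mathcal S$ onto $\mathcal S'$. It satisfies*

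$$\sigma[\omega]_S=[\sigma\omega]_{\tau_\omega S} \tag{2}$$

*whenever $S$ is a union of members of $\mathcal S$.*

The proof applies inclusion–exclusion to logarithms of state counts, a device used by Kivva et al. (2021).

**Proof** The map $\sigma$ preserves probabilities, so it matches the maximal independent grids of the two explanations. The union of a row or column of such a grid is a cylinder on a side. Moreover, $\sigma$ preserves each column of the data. Hence $\sigma$ matches the cylinders on members of $\mathcal S$ with the cylinders on members of $\mathcal S'$.

A cylinder determines its set of variables. So, for fixed $\omega$, there is a bijection $S\mapsto S^\omega$ from $\mathcal S$ to $\mathcal S'$ with $\sigma[\omega]_S=[\sigma\omega]_{S^\omega}$. Taking intersections of cylinders gives

$$\sigma[\omega]_{S_1\cup\dots\cup S_k}=[\sigma\omega]_{S_1^\omega\cup\dots\cup S_k^\omega}.$$

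Counting points shows that corresponding unions have equal weight, where the weight of $S$ is $\log|\Omega_S|$. The total weights are also equal.

For each subfamily of $\mathcal S$, consider the variables that belong to its members and to no other member of $\mathcal S$. Weight is additive, so by inclusion–exclusion this set has the same weight as its counterpart in $\mathcal O'$. The nonempty sets of this kind are the twin classes. We thus obtain a weight-preserving bijection of twin classes that takes each $S$ to $S^\omega$.

This bijection fixes the named variables. By unique factorization of integers, corresponding unnamed classes have the same lists of prime sizes. Matching their members accordingly defines $\tau_\omega$, and (2) holds.

Finally, the grid of a maximal triple at $\omega_Z$ is mapped to the grid of a maximal triple with the corresponding two sides. A triple is determined by its sides, and the same argument applies to $\sigma^{-1}$. So $\tau_\omega$ matches the maximal triples, and hence all triples. ■

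This proves Theorem 1(b). Note that $\tau_\omega$ also preserves domination.

### 2.3 Recovering the Variables

A *lower set* contains every variable that dominates one of its members. An *upper set* is the complement of a lower set. We write ${\uparrow}S$ for the set of variables dominated by some member of $S$.

**Proposition 4** *Equation (2) holds for every lower set $S$. If $\eta\in[\omega]_S$, then $\tau_\eta$ and $\tau_\omega$ agree on the twin classes in $S$.*

**Proof** Treat each twin class as one variable, so that $\preceq$ is a partial order. For an upper set $W$, call $[\omega]_{\mathcal O\setminus W}$ the *$W$-fiber* through $\omega$. We must show that $\sigma$ maps it onto the $\tau_\omega W$-fiber through $\sigma\omega$.

The complement of ${\uparrow}j$ is the union of the members of $\mathcal S$ that omit $j$. So the claim holds for $W={\uparrow}j$. It follows that $\tau_\eta({\uparrow}j)$, and hence its least element $\tau_\eta(j)$, is constant on each ${\uparrow}j$-fiber.

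For general $W$, use induction on $|W|$, the empty case being trivial. Let $j,k$ be distinct minimal elements of $W$, and let $K$ be a ${\uparrow}k$-fiber. We show that $\tau_\eta(j)$ is also constant on $K$.

Coordinate $j$ is constant on $K$. Let $\eta\mapsto\hat\eta$ change it to one fixed other value. This maps $K$ onto another ${\uparrow}k$-fiber $\hat K$. Put $j_\eta=\tau_\eta(j)=\tau_{\hat\eta}(j)$. The claim holds for ${\uparrow}j$ and for the smaller upper set ${\uparrow}j\setminus\{j\}$. Therefore

$$\sigma\eta \text{ and } \sigma\hat\eta \text{ differ at } j_\eta \text{ and agree outside } {\uparrow}j_\eta. \tag{3}$$

The coordinate $j_\eta$ lies in neither $\tau_\eta({\uparrow}k)$ nor $\tau_{\hat\eta}({\uparrow}k)$. So it is constant on $\sigma K$ and on $\sigma\hat K$, and by (3) the two constants differ. For any $\zeta\in K$, the points $\sigma\zeta$ and $\sigma\hat\zeta$ thus differ at $j_\eta$. Applying (3) to $\zeta$ gives $j_\zeta\preceq j_\eta$, and by symmetry $j_\zeta=j_\eta$.

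Any two points of a $W$-fiber are joined by moves within ${\uparrow}k$-fibers, with $k$ minimal in $W$. Along these moves the images of all minimal elements stay fixed. Hence each move changes $\sigma\eta$ only inside $\tau_\omega W$. So $\sigma$ maps the $W$-fiber into the $\tau_\omega W$-fiber, and the two have the same size.

For the last statement, let $j\in S$ and apply (2) at $\omega$ and at $\eta$ to the lower set $\{i:i\preceq j\}$. The two image sets coincide, and so do their greatest elements. ■

In particular, *a variable $j$ that no other variable dominates appears in every feature-faithful explanation*, up to renaming of its values. Indeed, the images of the cylinders $[\omega]_{\{j\}}$ are disjoint cylinders on single variables, so they all belong to one variable.

Without hidden variables, this condition is also necessary. Suppose $i\preceq j$ with $i\neq j$, and exchange two values of $j$ whenever $i$ has a given value. This recoding permutes the standard grids of each maximal triple. It therefore yields a feature-faithful explanation with the same graph in which $j$ does not appear. A similar ambiguity is known for "surrounded" nodes in continuous models with several environments (Varıcı et al., 2023; Jin and Syrgkanis, 2024).

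### 2.4 Dealing with Lossy Features

Mani et al. (2006) and Brown and Tsamardinos (2008) use Y-structures to exclude confounding, and Entner et al. (2013) give a related rule. Proposition 2 yields a version in which only the manipulated variable has to be a variable of the network. The other features may overlap, lose information, or be deterministically related.

**Proposition 5** *In a generic CBN, let $C\in\mathcal O$, let $A,B,D$ be arbitrary functions on $\Omega$, and let $E\subseteq\Omega$ satisfy $P(E,C=c)>0$. Suppose that*

1. *$A$ and $B$ are independent given $E$;*
2. *$A$ and $B$ are dependent given $E$ and $C=c$;*
3. *$(A,B)$ and $D$ are independent given $E$ and $C=c$.*

*Then $P(D\mid E,do(C=c))=P(D\mid E,C=c)$.*

**Proof** By condition 2, neither $A$ nor $B$ is constant on $E$, so condition 1 gives an independent grid. Apply Proposition 2 to it. If $C\in\mathcal V_1\cup\mathcal V_2$, then intersecting the cells with $\{C=c\}$ keeps the form in statement 3. This preserves the independence, contrary to condition 2. So $C$ lies outside this ancestral set. Manipulating $C$ therefore leaves $P(E)$ unchanged and keeps $A$ and $B$ independent given $E$.

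If $D$ is constant on $E\cap\{C=c\}$, the conclusion is immediate. Otherwise, apply Proposition 2 to the grid of condition 3, with rows indexed by $(A,B)$. The manipulation changes only the table of $C$. If $C\notin\mathcal V_1$ for this grid, then by statement 1 the law of $(A,B)$ given $E\cap\{C=c\}$ is unchanged. But that law is dependent before the manipulation and independent after it. Hence $C\in\mathcal V_1$, so $C\notin\mathcal V_2$, and the law of $D$ given $E\cap\{C=c\}$ is unchanged. ■

### 2.5 Building Predictive Models

Suppose that we have $m$ independent records from a feature-faithful explanation. List all choices of graph, value sets and code for the observed code words, in an order that depends only on the set of those words. Among the first $m$ choices, take the first that passes two checks:

1. The grids whose empirical minors are all at most $m^{-1/3}$ in absolute value are exactly those below its standard grids of d-separations.
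2. Some choice of its tables reproduces the empirical distribution within $m^{-1/3}$.

Then apply the algorithm of Jaber et al. (2022) to its PAG and the decoded empirical distribution.

Almost surely, every record eventually appears and the empirical errors are $o(m^{-1/3})$. There are finitely many grids, and each choice generates a closed set of distributions. So the procedure eventually settles on the first choice that gives a feature-faithful explanation. By Theorem 1, it then decides identifiability correctly. Identification formulas are continuous at positive distributions, so each identifiable prediction converges to its true value.

## 3. Results

### 3.1 What Is Gained

Within the model of Section 1.1, binarization is no obstacle to identification, and neither is any other lossless recoding. The analyst needs to know only the named variables. The number of other variables, their values and the pattern of confounding can all be unknown.

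The predictions are determined even when the variables are not. In the Y-structure $A\to C\leftarrow B$, $C\to D$, with all four variables unnamed, the first three are recovered. The variable $D$ is dominated by $C$ and is not recovered. Theorem 1(c) shows that ambiguities of this kind never affect an identifiable prediction.

### 3.2 What Remains Open

The procedure of Section 2.5 is exhaustive, and we prove no bound on its sample size. An arbitrary code has exponentially many words, so a method that scales will have to use structure in the code.

Feature-faithfulness is stronger than ordinary faithfulness. It can fail for exact parity functions and other structured tables. For lossy features we prove only that the test of Proposition 5 is sound, and we do not claim that it is complete. Continuous variables, feedback and selection bias are not covered.

## 4. Lessons Learned and Conclusions

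A wrong choice of variables can give a faithful graph and a wrong prediction. Requiring the graph to explain the independences among all features removes this danger for generic discrete networks under lossless recoding. It determines the PAG and every prediction about the columns that the PAG identifies, whatever the hidden confounding. The main remaining task is to find such an explanation efficiently when each recorded feature depends on only a few variables.

## Appendix A.

**Theorem 1(c)** *Consider two feature-faithful explanations of the same data, and disjoint sets of columns $M,Y,Z$. If $P(Y\mid Z,do(M))$ is identifiable from the PAG of one, then it is identifiable from the PAG of the other, and both give it the same value.*

### A.1 Known Results

The edges of a PAG without selection bias have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. An asterisk stands for any mark. We use the following standard terms.

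- A *bucket* is a connected component of the $\circ\!\!-\!\!\circ$ edges.
- A neighbor of $v$ is a *possible child* of $v$ if their edge has no arrowhead at $v$. *Possible ancestors* are defined by iterating this relation.
- An edge $x\to y$ is *visible* if some path from a vertex not adjacent to $y$ ends with an arrowhead at $x$, and all its interior vertices are colliders and parents of $y$. Visibility always refers to the whole PAG.
- Two vertices are *pc-connected in $C$* if they are equal, or are joined within $C$ by a path that has no visible edge and whose interior vertices are all colliders.

In a particular CBN, a *child* of $v$ is an observed variable reached from $v$ by a directed path with only hidden intermediates. Every child is a possible child. The *districts* of $C\subseteq\mathcal O$ are the components of the bidirected edges of the latent projection within $C$. Let $Q[C](\omega)$ be the probability of $\omega_C$ when $\mathcal O\setminus C$ is set to its values in $\omega$. It is at least $P(\omega)$, and hence positive.

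**(F1)** (Zhang, 2008; Jaber et al., 2018.) If $a\;{*\!\!\to}\;b\;{\circ\!\!-\!\!*}\;c$ with $a\neq c$, then $a\;{*\!\!\to}\;c$. The last edge of a discriminating path for $x$ has no circle at $x$. The buckets can be ordered so that no vertex has a possible child in an earlier bucket.

**(F2)** (Claassen and Heskes, 2011, Lemma 7.) If the PAG has $j\;{*\!\!\to}\;i$, then one of the following holds for some variables $a,b$ and set $W$:

- $(a,b\mid W)\in\mathcal I$ with $j\in\{a,b\}\cup W$, and adding $i$ to $W$ destroys the separation;
- $(a,i\mid W)\in\mathcal I$ with $j\in W$, and removing $j$ from $W$ destroys the separation.

**(F3)** (Tian, 2002.) $Q[C]$ depends only on $C$ and on the variables with a child in $C$. It is the product of $Q[\Delta]$ over the districts $\Delta$ of $C$. If $B\subseteq C$ has no child in $C\setminus B$, then $\sum_BQ[C]=Q[C\setminus B]$.

**(F4)** (Jaber et al., 2018.) Vertices in one district of $C$ are pc-connected in $C$.

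**(F5)** (Soundness and completeness of the algorithms IDP and CIDP; Jaber et al., 2019, 2022.) Suppose that $P(Y\mid Z,do(M))$ is identifiable from the PAG. Then the variables of $M\cup Z$ can be split into $M^*$ and $Z^*$ so that, in every CBN with this PAG, the query is obtained by normalizing

$$\sum_{D\setminus(Y\cup Z^*)}Q[D] \tag{4}$$

over $Y$. Here $D$ is the set of possible ancestors of $Y\cup Z^*$ within $\mathcal O\setminus M^*$. Moreover, $Q[D]$ is obtained from $Q[\mathcal O]=P$ and $Q[\emptyset]=1$ by steps of the following two kinds, each valid in every CBN with this PAG.

*Gluing.* For certain pairs of sets, $Q[C\cup\tilde C]=Q[C]\,Q[\tilde C]/Q[C\cap\tilde C]$.

*Removal.* Let $C$ be the union of buckets $B_1,\dots,B_r$, ordered as in (F1), and let $C_t=B_1\cup\dots\cup B_t$. One of these buckets $B$ is *removable* if no possible child of $B$ outside $B$ is pc-connected in $C$ to a member of $B$. Let $S$ consist of $B$ and the vertices joined to it by bidirected PAG paths within $C$. Then

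$$Q[C\setminus B]=Q[C]\,\frac{\sum_BK}{K},\qquad K=\prod_{t:\,B_t\subseteq S}\frac{Q[C_t]}{Q[C_{t-1}]}. \tag{5}$$

### A.2 Two Graphical Lemmas

For a bucket $B$, let $J(B)$ be the set of its possible children outside $B$.

**Lemma 6** *Twins lie in the same bucket. For every bucket $B$, the set $J(B)$ contains all members of ${\uparrow}B\setminus B$ and all their children.*

**Proof** Let $i\preceq j$ with $i\neq j$. In a maximal triple above any $(a,i\mid W)\in\mathcal I$, the side that contains $a$ omits $i$, and therefore omits $j$. Hence $a\ne j$, so $i$ and $j$ are adjacent. It also follows that

$$(a,i\mid W)\in\mathcal I\ \Longrightarrow\ (a,i\mid W\setminus\{j\})\in\mathcal I. \tag{6}$$

This excludes the second case of (F2). In the first case, a maximal triple above $(a,b\mid W)$ contains $j$, and hence $i$, so adding $i$ to $W$ preserves the separation. Thus the edge between $i$ and $j$ has no arrowhead at $i$. This proves the claims about twins and about members of ${\uparrow}B\setminus B$.

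Now let $i\in B$ and $j\notin B$, and let $c$ be a child of $j$. By (F1), $c$ lies in a later bucket than $B$. If $i$ and $c$ were not adjacent, every set separating them would contain the non-collider $j$, contrary to (6).

It remains to exclude an arrowhead at $i$ on the edge between $i$ and $c$. If $i\to j$, then $i$ is an ancestor of $c$, which excludes it. Otherwise $i\;{\circ\!\!\to}\;j$, and $c\;{*\!\!\to}\;i$ would give $c\;{*\!\!\to}\;j$ by (F1). That is impossible for a child of $j$. ■

**Lemma 7** *Let $B$ be removable from $C$, and let $S$ be as in (5). In every CBN with this PAG, no district of $C$ meets both $S$ and $J(B)$.*

**Proof** We claim that if $s\leftrightarrow x$ within $C$ and $c$ is pc-connected to $x$ in $C$, then $c$ is pc-connected to $s$ in $C$. By (F4) and repeated use of the claim, every vertex of a district that meets $S$ is then pc-connected to a member of $B$. Removability gives the lemma.

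To prove the claim, assume $c\ne x$, and take a connecting path from $x$ to $c$ with second vertex $y$. If the path contains $s$, use its part from $s$ onward. If its first edge has an arrowhead at $x$, prepend $s\leftrightarrow x$.

In the remaining case the PAG has $s\;{*\!\!\to}\;y$. When the mark at $x$ is a circle, this follows from (F1). When $x\to y$, the edge is not visible, so $s$ and $y$ are adjacent. Also $y$ cannot be an ancestor of $s$, since $x$ is not.

Suppose that the edge from $s$ to $y$ were visible. If its witnessing path contained $x$, then $x\to y$ would be visible. Otherwise, extend the path by $s\leftrightarrow x$ and then to $y$. This is a discriminating path for $x$, so the mark at $x$ is not a circle, and again $x\to y$ is visible. Both cases are contradictions. We may therefore replace the first edge of the connecting path by $s\;{*\!\!\to}\;y$. ■

### A.3 Proof of Theorem 1(c)

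Each $\tau_\omega$ is an isomorphism of PAGs that fixes the named variables and maps $U$ to $U'$. So it preserves identifiability of the query. It also maps every step in (F5) to a valid step for the second explanation.

Call a union of buckets $C$ *matched* if

$$Q[C](\omega)=Q'[\tau_\omega C](\sigma\omega)\quad\text{for all }\omega.$$

The sets $\mathcal O$ and $\emptyset$ are matched. Gluing is a pointwise identity, so it preserves matching. We now show that removal does too.

Let $C$ be matched and let $B$ be removable from it. Fix $\omega$, and write $\tau=\tau_\omega$ and $N={\uparrow}B\setminus B$. Let $\mathcal F$ be the ${\uparrow}B$-fiber through $\omega$. By Proposition 4, $\sigma\mathcal F$ is the $\tau({\uparrow}B)$-fiber through $\sigma\omega$, and for $\eta\in\mathcal F$ the maps $\tau_\eta$ and $\tau$ agree on all twin classes outside ${\uparrow}B$.

In particular, ${\uparrow}\tau_\eta B={\uparrow}\tau B$. This forces $\tau_\eta B=\tau B$. Otherwise, by Lemma 6, each of these two buckets would contain a possible child of the other, contrary to (F1). Consequently,

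$$\tau_\eta(C_t\setminus N)=\tau(C_t\setminus N)\quad\text{for all } t \text{ and all } \eta\in\mathcal F. \tag{7}$$

We will use the following summation rule. Suppose that $h$ does not depend on $N$, that $h'$ does not depend on $\tau N$, and that $h=h'\circ\sigma$ on $\mathcal F$. Summing over $\mathcal F$ and dividing by $|\Omega_N|=|\Omega'_{\tau N}|$ gives

$$\Big(\sum_Bh\Big)(\omega)=\Big(\sum_{\tau B}h'\Big)(\sigma\omega). \tag{8}$$

*Case (1): $C$ does not meet $J(B)$.* By Lemma 6, $C$ contains no member of $N$ and no child of one. So $Q[C]$ does not depend on $N$, and likewise $Q'[\tau C]$ does not depend on $\tau N$. By (7), these two functions correspond on $\mathcal F$. Now (8) and (F3) show that $C\setminus B$ is matched.

*Case (2): the general case.* Applying Case (1) repeatedly to the last bucket shows that every $C_t$ is matched.

Let $B_t\subseteq S$, and let $\Delta$ be the union of the districts of $C_t$ that meet $B_t$. By Lemma 7, $\Delta$ does not meet $J(B)$. By Lemma 6, it contains no member of $N$ and no child of one. So $\Delta$ is also a union of districts of $C_t\setminus N$, and (F3) gives

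$$\frac{Q[C_t]}{Q[C_{t-1}]}=\frac{Q[\Delta]}{Q[\Delta\setminus B_t]}=\frac{Q[C_t\setminus N]}{Q[C_{t-1}\setminus N]}. \tag{9}$$

The middle expression does not depend on $N$. The same reasoning applies in the second explanation to the images of these buckets under any $\tau_\eta$. For $\eta\in\mathcal F$, we use in turn matching, (9) for $\tau_\eta$, (7), and (9) for $\tau$:

$$\frac{Q[C_t]}{Q[C_{t-1}]}(\eta)
=\frac{Q'[\tau_\eta C_t]}{Q'[\tau_\eta C_{t-1}]}(\sigma\eta)
=\frac{Q'[\tau(C_t\setminus N)]}{Q'[\tau(C_{t-1}\setminus N)]}(\sigma\eta)
=\frac{Q'[\tau C_t]}{Q'[\tau C_{t-1}]}(\sigma\eta).$$

Let $K'$ be the product in (5) for the removal of $\tau B$ from $\tau C$. We have shown that $K=K'\circ\sigma$ on $\mathcal F$, that $K$ does not depend on $N$, and that $K'$ does not depend on $\tau N$. By (8) and (5), $C\setminus B$ is matched.

Hence the set $D$ in (4) is matched. It remains to compare the sum in (4) and the normalization over $Y$.

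If $R\in M\cup Z$, all these sums run over named variables. Changing named coordinates of $\omega$ changes the same coordinates of $\sigma\omega$. It does not affect $\tau_\omega D$, by Proposition 4 applied to the lower set $U$. So the sums agree term by term.

If $R\notin M\cup Z$, then $M^*$ and $Z^*$ consist of named variables. The set $D'=\tau_\omega D$ is then the same for all $\omega$, because it is the set of possible ancestors of the same columns. By (F3), neither $Q[D]$ nor $Q'[D']$ depends on an unnamed variable outside its own set. Summing over the unnamed members of either set thus amounts to summing over all values of $R$ and dividing by $|\Omega_{U\setminus D}|=|\Omega'_{U'\setminus D'}|$. The sums again agree, and so do the two predictions. ■
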